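# The Logarithmic Cost of Measurement Passing in Sensor Networks of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sensors that act in sequence to maximize a monotone submodular function. Each sensor sends up to $k$ measurements to a fusion center and passes up to $m$ to later sensors, which may send them on its behalf. Grimsman, Kirchner, Hespanha and Marden showed that passing can improve on the greedy algorithm by a factor of up to $2+m/k$. We ask how much of the available improvement can be secured on every instance, by comparing a policy with the best solution that also passes measurements. Over networks of all sizes, their augmented greedy policy loses a factor of exactly $2+m/k$, as much as greedy selection without passing. Our main result is that, when the number of sensors is unknown and unbounded, the smallest possible loss is $(1+o(1))\ln(m/k)$ as $m/k\to\infty$. The lower bound allows randomization, and a deterministic policy attains it. When the number of sensors is known, a loss of at most $3+\sqrt2$ is achievable. Even then, no deterministic policy attains the classical factor of 2 if $m/k$ and the network are large enough.

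## I. Introduction

Sensors in a network rarely collect equally useful data. One vehicle may photograph many targets while another sees none, although both have the same small uplink to a fusion center. The first vehicle can use the spare capacity of the second by passing measurements to it. However, it must choose what to pass before learning how much spare capacity there will be.

The value of a set of measurements is commonly modeled by a monotone submodular function. If sensors select greedily in sequence, each from its own measurements, they obtain at least half of the optimal value [2]. The dependence of this guarantee on what each sensor observes is studied in [3], [4].

Grimsman, Kirchner, Hespanha and Marden [1] added *measurement passing* to this model. Each of $n$ sensors sends up to $k$ measurements and passes up to $m$ to its successors. They showed that passing can improve on the greedy algorithm by a factor of $2+m/k$ when $n$ is large. They also proposed an *augmented greedy* policy. For $m\ge k$ it guarantees a fraction $1/(2-1/n)$ of the optimum *without* passing, and no deterministic policy guarantees more.

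That benchmark does not reveal whether a policy realizes a large gain when one is available. For this, one must compare with the optimum *with* passing. This optimum is formulated in [1], where the results imply only a loss factor linear in $m/k$. We know of no better bound.

This paper studies the stronger benchmark. Write $r=m/k$. Theorem 1 shows that augmented greedy can miss the entire gain. Theorem 2, the main result, shows exactly how far it can be improved, to leading order, by policies that likewise make no use of $n$: the optimal loss is $(1+o(1))\ln r$. The lower bound holds for randomized sensors that know the objective and all of the data in advance. They are uncertain only about the sensors that hold no data. Theorem 3 shows that knowing $n$ makes the loss constant.

| Policy | Worst-case loss over all network sizes |
|---|---|
| Nominal or augmented greedy | exactly $2+r$ |
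| Best policy that does not know $n$ | $(1+o(1))\ln r$ as $r\to\infty$ |
| Best deterministic policy that knows $n$ | between $23/11-O(1/r)$ and $4+1/r$ |

Several related problems supply ideas that we use. Streaming and preemptive submodular maximization admit constant factors when the constraint is known [5]–[7], and our policy for known $n$ adapts the exchange argument of those papers. Geometrically spaced thresholds appear in [8]. Spreading a budget over geometric scales, and proving this optimal with a distribution that makes all scales equally profitable, is familiar from one-way trading [9]. An uncertain horizon also causes a logarithmic loss in online resource allocation [10]. There the logarithm measures the uncertainty in the horizon. Here the uncertainty is unbounded, and the loss is set by the ratio of two bandwidths.

## II. Model

We use the model of [1]. Let $S$ be a finite set of measurements, and let $f:2^S\to\mathbb R$ be monotone and submodular with $f(\emptyset)=0$. Write $\Delta(A|B)=f(A\cup B)-f(B)$. An instance is $I=(f,S_1,\dots,S_n)$, where sensor $i$ holds $S_i\subseteq S$. A sensor is *idle* if $S_i=\emptyset$.

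**Example (Coverage).** Let measurements be finite unions of intervals, and let $f(A)$ be the length of the union of the members of $A$. All of our constructions have this form. We call an interval *private* if one sensor holds it and it is disjoint from every other measurement introduced so far.

### A. Measurement Passing

Fix integers $k\ge1$ and $m\ge0$, and let $r=m/k$. Sensor $i$ *passes* a set $z_i\subseteq S_i$ with $|z_i|\le m$. It *sends* a set $x_i$ of at most $k$ measurements from its *available* set $S_i\cup z_1\cup\dots\cup z_{i-1}$. Let $X_i=x_1\cup\dots\cup x_i$. Our benchmark ${\rm OPT}(I)$ is the maximum of $f(X_n)$ over all such choices. The *loss* of a policy $\pi$ is

$$
L(\pi)=\sup_{I:\,{\rm OPT}(I)>0}\ \frac{{\rm OPT}(I)}{\mathbb E\,f(X_n)},
$$

where the expectation is over any randomness in $\pi$.

**Definition 1 (Size-Oblivious Policy).** A size-oblivious policy is a sequence of rules $\pi_1,\pi_2,\dots$, of which the first $n$ are used on an instance with $n$ sensors. Its loss is taken over instances of all sizes.

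In our lower bounds, $\pi_i$ may depend on $k$, $m$, the entire function $f$, the sets $S_1,\dots,S_i$ and, for randomized policies, a shared random seed. The policies we construct are more restricted, as in [1]. Sensor $i$ sees only $S_i$ and the earlier sets $x_j,z_j$, and evaluates $f$ only on their members.

Throughout, $O$ denotes the set delivered by a fixed optimal solution. For $o\in O$, let $i(o)$ be a sensor that sends it. If $o\in S_{i(o)}$, call $o$ *direct* and put $j(o)=i(o)$. Otherwise call it *relayed*, and let $j(o)<i(o)$ be a sensor that passes it. Each value of $i(o)$ occurs at most $k$ times. Each value of $j(o)$ occurs for at most $k$ direct and $m$ relayed measurements.

### B. Greedy Policies

A sensor *selects greedily* if $x_i$ maximizes $\Delta(x_i|X_{i-1})$ over its feasible choices, or if $x_i$ is built in $k$ steps that each add an available measurement of largest marginal value. Our bounds allow either version.

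The *nominal greedy* policy selects greedily and passes nothing. The *augmented greedy* policy [1] selects greedily and passes in two stages. It passes the best $\min(m,k)$ members of $S_i$ given $X_i$, and then the best $\max(m-k,0)$ given $X_i$ and the first stage. Neither rule uses $n$.

For a run of a policy, write

$$
F=f(X_n),\qquad \gamma_i=\Delta(x_i|X_{i-1})/k,\qquad\text{so that}\qquad k\sum_i\gamma_i=F.
$$

## III. Benchmarking Against Optimal Passing

We first evaluate the existing policies.

**Theorem 1.** *Let $k\ge1$ and $m\ge0$. Every policy that selects greedily has loss at most $2+r$. Over instances of all sizes, the nominal and augmented greedy policies have loss exactly $2+r$, under every tie-breaking rule.*

Augmented greedy ignores earlier passes when choosing its own, so many sensors may pass the same information. It would be equally unsafe to treat every earlier pass as delivered, since most may never be sent. The following policy covers the range between these assumptions.

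**Definition 2 (Sweep Policy).** Let $m>k$ and $q=r^{1/m}$. Each act of passing creates a *record* $(e,w)$, consisting of a measurement $e$ and a *tag* $w>0$. At any moment, let $A(\sigma)$ be the set of measurements having a record with tag at least $\sigma$.

Sensor $i$ first selects greedily. If $\gamma_i=0$, it passes nothing. Otherwise it does the following for $s=1,\dots,m$.

1. Set the target $\lambda=\gamma_iq^{-s}$. Let $w$ be the largest power of two, with exponent in $\mathbb Z$, that is at most $\lambda$.
2. Call $(e,\sigma)$ *admissible* if $e\in S_i$, $0\le\sigma\le w$, and $\Delta(e|X_i\cup A(\sigma))\ge\lambda$.
3. If an admissible pair exists, choose one for which $A(\sigma)$ is largest, breaking ties by a fixed order on $S$. Pass $e$ and create the record $(e,w)$.

The sets $A(\sigma)$ are nested, and at most $im+1$ of them are distinct at any step of sensor $i$. With stepwise greedy selection, the number of evaluations of $f$ is therefore polynomial in $n$, $k$, $m$ and $\max_i|S_i|$.

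The tags need not be transmitted. A later sensor recovers them, one predecessor at a time, by replaying the steps with $z_i$ in place of $S_i$. Every winning pair still wins, and a step with no admissible pair still has none.

**Theorem 2.** *Let $m>k\ge1$. Every size-oblivious policy $\pi$, deterministic or randomized, satisfies*

$$
L(\pi)\ \ge\ \ln r-4\ln\lceil\ln r\rceil-5, \tag{1}
$$

*even on coverage objectives. The sweep policy is size-oblivious and deterministic, and satisfies*

$$
L(\pi)\ \le\ \ln r+5\sqrt{\ln r+2}+9. \tag{2}
$$

Thus changing only the passing rule reduces the loss from linear to logarithmic in $r$, and no size-oblivious policy improves the leading constant. The lower bound is asymptotic in nature: it is informative only for very large $r$, and it uses doubly exponentially many sensors.

The proofs rely on two lemmas, which are proved in the Appendix.

**Lemma 1.** *If sensor $i$ selects greedily, then $\Delta(e|X_i)\le\gamma_i$ for every $e$ available to it.*

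**Lemma 2.** *Let $\Lambda>2$ and $\kappa=\Lambda/(\Lambda-2)$. For every run of the sweep policy, there are a set $G\subseteq S$ and numbers $u_1,\dots,u_n\ge0$ such that*

$$
f(X_n\cup G)\le\kappa F,\qquad \sum_j u_j\le\kappa F, \tag{3}
$$

*and, for all $j\le i\le n$ and $e\in S_j$,*

$$
\Delta(e|X_n\cup G)\le 2q\Lambda\gamma_i+\gamma_j/r+(q-1)u_j. \tag{4}
$$

### A. Proof for Theorem 1

The upper bound is the usual greedy argument, as in [1], [2]. By Lemma 1,

$$
{\rm OPT}\le F+\sum_{o\in O}\Delta(o|X_n)\le F+(k+m)\sum_j\gamma_j=(2+r)F.
$$

For the lower bound, fix $\delta>0$ and $m$ disjoint *common* intervals of length $1+\delta$. Each of the first $N$ sensors holds all common intervals, $k$ private *long* intervals of length $1+2\delta$, and $k+m$ private intervals of length 1. The next $Nm$ sensors are idle. The last sensor holds one measurement, the union of all long intervals.

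Under augmented greedy, each of the first $N$ sensors sends its long intervals and passes the common ones. Both greedy policies therefore obtain at most $Nk(1+2\delta)+m(1+\delta)$. Another solution delivers all unit intervals, using the idle sensors, together with the last measurement. Its value is at least $N(2k+m)$. Let $N\to\infty$ and then $\delta\to0$. ∎

### B. Proof for Theorem 2

#### 1) Equation (1)

Put

$$
c=\lceil\ln r\rceil,\qquad H=\lfloor r/c^4\rfloor,\qquad M=Hc^2,\qquad \varepsilon=c/r,\qquad \Gamma=4kc.
$$

If $c\le2$ or $H=0$, the right side of (1) is negative, so assume otherwise. With $\eta=\sum_{\ell=1}^H1/\ell$, we have

$$
\ln r-4\ln c\le\eta\le c,\qquad (M+H)\varepsilon\le 2/c,\qquad H\eta/M\le1/c. \tag{5}
$$

We construct a random instance in which each sensor with data must divide its passes among $H$ kinds of measurement. A measurement of kind $\ell$ has value proportional to $1/\ell$, and is useful with probability about $\ell\varepsilon$. The sensor earns the same from every kind, while the optimum earns the harmonic sum $\eta$.

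*The grid.* Order the $T=M^H$ points $t=(t_1,\dots,t_H)$ of $\{1,\dots,M\}^H$ lexicographically, with $t_H$ most significant. For $1\le\ell\le H$, an *$\ell$-block* is obtained by fixing $t_\ell,\dots,t_H$. An *$\ell$-line* is obtained by fixing every coordinate except $t_\ell$.

Each block consists of consecutive points, any two blocks are nested or disjoint, and there are at most $2T$ blocks. There are $T/M$ $\ell$-lines. The $M$ points of an $\ell$-line lie in distinct $\ell$-blocks, and in a common $j$-block for every $j>\ell$.

*The sensors with data.* Give each $\ell$-line an interval of length $1/\ell$, with all of these intervals disjoint. Their total length is $T\eta/M$.

If $t$ is the $p$-th point, create a *group* of $n_t=\Gamma^{T-p}$ consecutive sensors. For each of the $H$ lines through $t$, cut its interval into $mn_t$ equal pieces. Every sensor in the group holds all of these pieces. Thus a piece of an $\ell$-line held by group $t$ has length $1/(\ell mn_t)$, and no other group holds that piece. The groups act in the order of their points.

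*The idle sensors.* Mark each block independently with probability $\varepsilon$. For a block $v$, let $n_v$ be the size of its first group. If $v$ is marked, insert a *team* of $2mn_v$ idle sensors directly after its last group. Teams inserted at the same place appear in increasing order of block size.

The marks are the only randomness in the instance. The objective $f$ does not depend on them.

*The value of the optimum.* Consider a marked $\ell$-block $v$ contained in no larger marked block. Let every group $t\in v$ pass all $mn_t$ pieces of its $\ell$-line. These groups pass at most $2mn_v$ pieces in total, so the team of $v$ can send them all. Maximal marked blocks are disjoint, so this can be done for all of them at once.

An $\ell$-line is completely covered if exactly one of the $M$ $\ell$-blocks meeting it is marked and none of the $H-\ell$ blocks containing it is marked. By (5), this has probability at least $M\varepsilon(1-\varepsilon)^{M+H}\ge M\varepsilon(1-2/c)$. Summing over lines gives

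$$
\mathbb E\,{\rm OPT}\ge(1-2/c)\,\varepsilon T\eta. \tag{6}
$$

*The value of a policy.* Every piece that is sent falls into one of four classes.

**(a) It is sent by a sensor with data.** Group $t$ sends at most $kn_t$ pieces. They come from group $t$ or earlier groups, so each has length at most $1/(mn_t)$. This class covers at most $T/r=\varepsilon T/c$.

**(b) It is sent by the team of a block $v$ and comes from a group before $v$.** The team sends at most $2kmn_v$ such pieces, each of length at most $1/(m\Gamma n_v)$. The expected number of teams is at most $2\varepsilon T$. In expectation, this class covers at most $4k\varepsilon T/\Gamma=\varepsilon T/c$.

**(c) It is sent by the team of a $j$-block $v$, comes from a group in $v$, and belongs to an $\ell$-line with $\ell<j$.** The whole line then lies in a marked block. For any given line, this has probability at most $H\varepsilon$. Even if all such lines are completely covered, the expected length is at most $H\varepsilon T\eta/M\le\varepsilon T/c$.

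**(d) The same holds with $\ell\ge j$.** The piece was passed by its group $t$, and one of the $\ell$ smallest blocks containing $t$ is marked. What group $t$ passes depends only on the seed and on the marks of blocks that end before $t$. It is therefore independent of the marks of blocks containing $t$. Conditional on these passes, each passed piece of an $\ell$-line contributes at most

$$
\ell\varepsilon\cdot\frac1{\ell mn_t}=\frac{\varepsilon}{mn_t}
$$

in expectation. The group passes at most $mn_t$ pieces, so this class covers at most $\varepsilon T$ in expectation.

Adding the four classes gives

$$
\mathbb E\,f(X_n)\le(1+3/c)\,\varepsilon T. \tag{7}
$$

Averaging the definition of loss over the marks, and using (5)–(7),

$$
L(\pi)\ge\eta\,\frac{c-2}{c+3}\ge\eta-5\ge\ln r-4\ln c-5.
$$

#### 2) Equation (2)

Let $\theta=(\ln r)/m$. Since $m\ge r$, we have $\theta\le1/e$, and so $q=e^\theta<3/2$. Also,

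$$
m(q-1)\le m(\theta+\theta^2)\le\ln r+(\ln r)^2/r\le\ln r+1.
$$

Take $G$ and $u_j$ from Lemma 2. Bound the marginal value of each direct $o\in O$ by $\gamma_{i(o)}$, using Lemma 1. Bound that of each relayed $o$ by (4), with $i=i(o)$ and $j=j(o)$. Then

$$
\begin{aligned}
{\rm OPT}&\le f(X_n\cup G)+\sum_{o\in O}\Delta(o|X_n\cup G)\\
&\le\kappa F+3\Lambda k\sum_i\gamma_i+m\sum_j\big(\gamma_j/r+(q-1)u_j\big)\\
&\le\big(\kappa(\ln r+2)+3\Lambda+1\big)F.
\end{aligned}
$$

Choosing $\Lambda=2+\sqrt{\ln r+2}$ gives (2). ∎

### C. Scope of the Lower Bound

A relative estimate of $n$ does not avoid (1). For any $\delta>0$, prepending a sufficiently long fixed run of idle sensors puts the sizes of all our instances in one interval $[n_0,(1+\delta)n_0]$. The proof is unchanged if the policy is told $n_0$.

The bound also holds for the D-optimality criterion used in [1], with diagonal information matrices. Split the intervals into cells at the endpoints of all pieces. For a piece $e$, let $Q_e$ be diagonal, with entry $\exp(\beta|u|)-1$ for each cell $u\subseteq e$ and zero elsewhere. In $\ln\det({\rm Id}+\sum_{e\in A}Q_e)$, an uncovered cell contributes zero and a covered cell contributes between $\beta|u|$ and $\beta|u|+\ln|S|$. After division by $\beta$, this objective converges uniformly to coverage. Since (7) bounds the length covered by any policy, letting $\beta\to\infty$ gives (1).

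## IV. Known Network Size

If $n$ is known, the sensors can keep a tentative plan for all remaining transmissions. We apply the exchange rule of [5]–[7] to this plan.

**Definition 3 (Queue Policy).** Keep a queue that initially has $kn$ dummy entries of weight zero. At any moment, let $p$ be its smallest weight and let $Z$ be the set of measurements passed so far. Sensor $i$ repeats the following at most $m$ times.

1. Choose $e\in S_i$ maximizing $\Delta(e|Z)$. Stop if $S_i$ is empty or $\Delta(e|Z)\le2p$.
2. Give $e$ the weight $w_e=\Delta(e|Z)$, pass it, and let it replace a lightest entry.

The sensor then removes the $k$ heaviest entries and sends those that are not dummies. Ties follow a fixed order, so later sensors can recover the queue by replay.

**Theorem 3.** *Suppose $n$ is known, and take the loss over instances with $n$ sensors. For all $k,m\ge1$, the queue policy satisfies*

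$$
L(\pi)\le4+1/r. \tag{8}
$$

*If $m>k$ and $n\ge m^2+km+2$, every deterministic policy satisfies*

$$
L(\pi)\ge23/11-O(1/r), \tag{9}
$$

*where the implied constant is absolute.*

Using nominal greedy for $r\le1+\sqrt2$ and the queue policy otherwise gives a loss of at most $3+\sqrt2$ for all parameters. The unbounded loss in Theorem 2 is therefore caused by not knowing $n$. Equation (9) shows that the classical factor of 2 is nevertheless out of reach for deterministic policies.

*Proof of (8).* Let $W$ be the total weight sent and $W'$ the total weight replaced. The queue ends empty, so $f(Z)=W+W'$ at the end. Submodularity gives $F\ge W$.

Let $p_j$ be the value of $p$ when sensor $j$ finishes passing. The value of $p$ never decreases, and $W\ge k\sum_i p_i$. Hence $\sum_{o\in O}p_{j(o)}\le\sum_{o\in O}p_{i(o)}\le W$.

Let $w'_e$ be the weight of the entry replaced by $e$, and put $d_j=\sum_{e\in z_j}(w_e-2w'_e)\ge0$. Then $\sum_jd_j=W-W'$. For the final $Z$, every $o\in S_j$ satisfies

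$$
\Delta(o|Z)\le2p_j+d_j/m.
$$

If sensor $j$ stops early, this follows from the stopping rule. Otherwise, average the inequality $\Delta(o|Z)\le w_e\le2p_j+w_e-2w'_e$ over its $m$ passes. Therefore

$$
{\rm OPT}\le(W+W')+2W+(1+1/r)(W-W')\le(4+1/r)F.\qquad∎
$$

*Proof of (9).* Let $K=km^2$, and place any surplus sensors first, as idle sensors. The ground set consists of all unions of cells of a fixed, sufficiently fine partition of a long interval, so $f$ does not depend on the choices below. Call a measurement *untouched* if its holder neither sends nor passes it under the policy. There are four stages.

1. Each of $km$ sensors holds $k+2m$ private intervals of length $1/K$. After it acts, put $m$ of its untouched intervals into a set $R'$. Put $m$ others, including all that it passed, into a set $R$. Each of $R$ and $R'$ has total length 1.
2. Cut each member of $R$ into $m$ equal parts, and let the $s$-th *slice* be the union of the $s$-th parts. One sensor holds the $m$ slices and $k+2m$ private intervals of length $1/(2m)$. Suppose it passes $\alpha m$ slices.
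3. There are $m^2$ sensors, which together can send $K$ measurements. If $\alpha\ge1/4$, they are idle. Otherwise each holds $2k+m$ private intervals of length $2/K$.
4. The last sensor holds the union $B$ of everything sent so far.

Stages 1 and 2 each send length at most $1/r$, and $F\le|B|+1/r$. In each case we find $V$ and $D\ge\frac{12}{11}V$ such that $|B|\le V+O(1/r)$, while some solution covers $B$ and a further length $D-O(1/r)$.

Suppose $\alpha\ge1/4$. Take $V=1+(1-\alpha)/2\le11/8$. Stage 3 could instead deliver $K-m$ members of $R'$ and $m$ untouched intervals from stage 2. Thus $D=3/2$ suffices.

Suppose $\alpha<1/4$, and let stage 3 send $yK$ members of $R$. Take

$$
V=\alpha+(1-\alpha)y+(1-\alpha)/2+2(1-y).
$$

Stage 2 could instead pass the other $(1-\alpha)m$ slices and $\alpha m$ untouched private intervals. Stage 3 could send these together with $K-m$ of its own untouched intervals. This gives

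$$
D=(1-\alpha)(1-y)+\alpha/2+2.
$$

At $y=0$ we have $D/V\ge23/21$, and at $y=1$ we have $D/V\ge4/3$. Both $D$ and $V$ are affine in $y$, so $D\ge\frac{12}{11}V$ throughout.

In either case ${\rm OPT}\ge\frac{23}{11}F-O(1/r)$. Delivering all slices shows that ${\rm OPT}\ge1$, and (9) follows. ∎

## V. Conclusion

We have compared measurement passing policies with the best use of the same communication links. Augmented greedy has the same worst-case loss as greedy selection without passing. With an unknown and unbounded number of sensors, the optimal loss is asymptotic to $\ln(m/k)$. With a known number, it is bounded by a constant.

Two questions remain open. One is the exact constant for known $n$, where Theorem 3 leaves a gap. The other is the optimal loss when $n$ is unknown but moderate, since our lower bound uses very large networks.

## References

[1] D. Grimsman, M. R. Kirchner, J. P. Hespanha, and J. R. Marden, "The impact of measurement passing in sensor network measurement selection," arXiv:2004.03050.

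[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study*, vol. 8, 1978.

[3] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," arXiv:1706.04082.

[4] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in distributed submodular maximization," arXiv:1807.10639.

[5] A. Chakrabarti and S. Kale, "Submodular maximization meets streaming: Matchings, matroids, and more," arXiv:1309.2038.

[6] N. Buchbinder, M. Feldman, and R. Schwartz, "Online submodular maximization with preemption," arXiv:1501.05801.

[7] C. Chekuri, S. Gupta, and K. Quanrud, "Streaming algorithms for submodular function maximization," arXiv:1504.08024.

[8] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *Proc. KDD*, 2014.

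[9] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[10] S. R. Balseiro, C. Kroer, and R. Kumar, "Online resource allocation under horizon uncertainty," arXiv:2206.13606.

## Appendix

### A. Proof for Lemma 1

Under stepwise selection, each of the $k$ steps gains at least $\Delta(e|X_i)$. The claim follows by averaging.

Under exact maximization, $|x_i|<k$ implies $\Delta(e|X_i)=0$. If $|x_i|=k$, submodularity gives a member of $x_i$ whose removal loses at most $\gamma_i$. Adding $e$ in its place gains at least $\Delta(e|X_i)$. The optimality of $x_i$ proves the claim. ∎

### B. Proof for Lemma 2

Let $\mu_j=\min_{j\le i\le n}\gamma_i$, which is nondecreasing in $j$. Let $\tau_j$ be the smallest power of two that is at least $\Lambda\mu_j$, with $\tau_j=0$ if $\mu_j=0$. Then $\tau_j$ is nondecreasing and $\tau_j\le2\Lambda\mu_j$.

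Call a record created by sensor $j$ *good* if its tag is at least $\tau_j$. Let $G$ be the set of measurements having good records. Because the thresholds are nondecreasing,

$$
A(\tau_j)\subseteq G\quad\text{throughout the turn of sensor }j. \tag{10}
$$

For $\tau\le w$, define the *$\tau$-gain* of a record $(e,w)$ of sensor $j$ as $\Delta(e|X_j\cup A(\tau))$, evaluated just before the record is created. Let $u_j$ be the sum of the $\tau_j$-gains of the good records of sensor $j$.

*Proof of (3).* Partition the sensors into maximal intervals on which $\mu_j$ is constant. Fix one such interval $J=\{a+1,\dots,b\}$, with common values $\mu$ and $\tau_J$. Maximality gives $\gamma_b=\mu$. Let $F_J=f(X_b)-f(X_a)$, and let $C_J$ count the good records created in $J$. Their measurements are available to sensor $b$. By Lemma 1, each has marginal value at most $\mu$ given $X_b$.

For $\tau\ge\tau_J$, let $U(\tau)$ be the total $\tau$-gain of the records created in $J$ with tag at least $\tau$. Write $A_i(\tau)$ for $A(\tau)$ after sensor $i$ acts. Each such record increases $f(X\cup A(\tau))$ by its $\tau$-gain, where $X$ is the set sent so far. Sending never decreases this quantity. Thus

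$$
\begin{aligned}
U(\tau)&\le f(X_b\cup A_b(\tau))-f(X_a\cup A_a(\tau))\\
&\le\mu C_J+f(X_b\cup A_a(\tau))-f(X_a\cup A_a(\tau))\\
&\le\mu C_J+F_J,
\end{aligned} \tag{11}
$$

where the last two steps use submodularity.

Suppose $\mu>0$. A record with tag $w$ comes from an admissible pair with $A(\sigma)\supseteq A(w)$, so its $w$-gain is at least $w$. For each power of two $w\ge\tau_J$, at most $U(w)/w$ records in $J$ therefore have tag exactly $w$. Summing over $w$ and using (11),

$$
\mu C_J\le\frac{2\mu}{\tau_J}(F_J+\mu C_J)\le\frac2\Lambda(F_J+\mu C_J).
$$

It follows that

$$
F_J+\mu C_J\le\kappa F_J, \tag{12}
$$

which also holds when $\mu=0$.

The good records in $J$ add at most $\mu C_J$ to $f(X_n)$. Summing (12) over the intervals thus gives $f(X_n\cup G)\le\kappa F$. Moreover, $\sum_{j\in J}u_j=U(\tau_J)\le\kappa F_J$ by (11) and (12). This proves (3).

*Proof of (4).* Fix $e\in S_j$ and let $h=\Delta(e|X_n\cup G)$. Lemma 1 gives $h\le\gamma_j$, so we may assume $\gamma_j>0$.

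Consider a step of sensor $j$ whose target satisfies $\tau_j\le\lambda\le h$. Since $\tau_j$ is zero or a power of two, the tag at this step satisfies $w\ge\tau_j$. By (10) and submodularity, $(e,\tau_j)$ is admissible. The policy therefore creates a good record from a pair with $A(\sigma)\supseteq A(\tau_j)$, and this record has $\tau_j$-gain at least $\lambda$. Hence the targets lying in $[\tau_j,h]$ sum to at most $u_j$.

As $\lambda$ ranges over all $m$ targets, the intervals $[\lambda,q\lambda)$ partition $[\gamma_j/r,\gamma_j)$. Every point of $[\max\{\gamma_j/r,q\tau_j\},h)$ lies in such an interval with $\tau_j\le\lambda\le h$. Comparing lengths gives

$$
h\le\max\{\gamma_j/r,\ q\tau_j\}+(q-1)u_j.
$$

Since $\tau_j\le2\Lambda\mu_j\le2\Lambda\gamma_i$ for every $i\ge j$, this proves (4). ∎
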